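# Learning an Intersection of Many Halfspaces over a Uniform Distribution Is Hard for Statistical Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that no statistical query algorithm learns an intersection of $k$ halfspaces, over the uniform distribution on an $n$-dimensional ball, in time polynomial in $n$ and $k$. This holds even though the labels are free of noise and error $0.49$ is acceptable. Either the number of queries or the inverse of their tolerance must be $k^{\Omega(\log k/(\log\log k)^3)}$. The same bound holds over the Gaussian distribution, where it matches the known algorithms up to the $\log\log k$ factors in the exponent. When $n\ge k$, it holds over every fixed log-concave distribution. The proof constructs a convex polytope whose moments, up to a high order, imitate those of a random labeling governed by a polynomial of degree four.

## 1 Introduction

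A layer of linear-threshold units feeding a single AND gate is among the simplest neural networks with hidden units. Its positive examples form an intersection of halfspaces. Blum and Kannan [1] showed that such a network can be learned in polynomial time when the examples are uniform in a ball and the number $k$ of hidden units is constant. Their method rests on a consequence of convexity: the positive examples are squeezed in the directions that matter, and second moments detect the squeeze.

Later work brought the dependence on $k$ down from doubly exponential to quasi-polynomial, for the closely related Gaussian distribution. It is natural to ask whether statistics of higher order can make the dependence polynomial. Polynomially many examples contain enough information. Moreover, the usual way to prove a lower bound is to construct a target that low-order moments cannot see, and the observation of Blum and Kannan says that no convex target is of this kind.

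We show that the answer is nevertheless no, for every algorithm that uses its examples to estimate expectations. This is the statistical query model of Kearns [14]. It covers principal component analysis, methods based on higher moments, polynomial regression, and gradient descent with approximate gradients.

### 1.1 Previous theoretical work

Over the Gaussian distribution, Klivans, O'Donnell and Servedio [15] learn an intersection of $k$ halfspaces to error $\epsilon$ in time $n^{O(\log k/\epsilon^4)}$. They do so by estimating Hermite coefficients, which can be done with statistical queries. Vempala [20] showed that principal component analysis can first reduce the dimension to $k$. Algorithms for constant $k$ over log-concave distributions appear in [21, 6]. Goel and Panigrahy [11] obtain polynomial time for well-conditioned halfspaces far from the origin. For the neighboring problem of learning positive sums of ReLUs over the Gaussian, a fully polynomial algorithm was recently found [4].

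The superpolynomial lower bounds that we know of are of two kinds. The first uses examples that are discrete or are drawn from a specially designed distribution [16, 3, 19]. The second keeps the Gaussian but makes the task harder, through adversarial labels [7, 13] or a more demanding learning model [5]. Neither applies to correctly labeled examples from the ball or the Gaussian.

We borrow several ideas. Obtaining statistical query bounds from matched moments and a random rotation is due to Diakonikolas, Kane and Stewart [8], building on the pairwise-correlation method of [10]. Random polytopes were used as extremal examples in Gaussian space by Nazarov [18]. The Poisson polytopes with power-law intensity that we use are studied in [12]. A topological fixed-point argument for making moments exact is familiar from the theory of spherical designs [2].

### 1.2 Our results

**Theorem 1** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k$. Let $\mathcal D$ be either*

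1. *the uniform distribution on the ball in $\mathbf R^n$ or the standard Gaussian, with $n\ge k^{1/\ln\ln k}$; or*
2. *any distribution on $\mathbf R^n$ with a log-concave density, with $n\ge k$.*

*Put*
$$T=\exp\left(\frac{c\,(\ln k)^2}{(\ln\ln k)^3}\right).$$
*There is a random intersection of at most $k$ halfspaces, and a statistical query oracle for it with tolerance $1/T$, with the following property. Every algorithm making at most $T$ queries outputs, with probability at least $1-2/T$, a hypothesis whose error over $\mathcal D$ is at least $\frac12-k^{-c/\ln\ln k}$.*

The algorithm may know $\mathcal D$, use unlimited computation, and output any hypothesis. It may also be told a subspace of dimension $k^{o(1)}$ containing all the normal vectors. Together with [15], the theorem shows that the statistical query complexity of learning $n$ halfspaces to constant error, over the Gaussian in $\mathbf R^n$, is $\exp((\log n)^{2-o(1)})$.

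The idea is as follows. Since a convex set cannot be made invisible, we confine what is visible to a polynomial of degree four. We build a polytope $K$ in a space of polylogarithmic dimension that cuts off about a fraction $p$ of the examples, where $p$ is small. Up to moments of high order, $K$ behaves like the random rule "accept $y$ with probability $e^{-pq(y)}$," where $q$ is a quartic.

We then place many such polytopes in nearly orthogonal subspaces of a larger space and intersect them. The quartics add, and we choose the subspaces so that their sum depends only on the length of the example. After a random rotation, low-order statistics say essentially nothing about where the subspaces are. Finally, we intersect enough independent copies that half of the examples are positive.

The main difficulty is in building $K$. A halfspace that is rarely violated lies far from the origin. The fraction it cuts from a sphere of radius $\rho$ therefore grows like a high power of $\rho$, and no positive combination of high powers resembles a quartic closely enough. We get around this by letting the threshold of each halfspace depend on an estimate of $\rho$. The estimate is a maximum of many linear functions, so it is convex, and it is very sharply concentrated. It lets us reshape the high power into a quartic without losing convexity.

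## 2 Notation, definitions, and preliminaries

A concept is a function $f:\mathbf R^n\to\{0,1\}$. A *statistical query* is a measurable function $\Psi:\mathbf R^n\times\{0,1\}\to[-1,1]$. An oracle with tolerance $\tau$ answers it with any number within $\tau$ of $\mathbf E_{x\sim\mathcal D}[\Psi(x,f(x))]$.

We write $\gamma$ for the standard Gaussian measure in any dimension and $\phi$ for its one-dimensional density. For a function, $\|\cdot\|_r$ is the $L^r(\gamma)$ norm. For a vector, $\|\cdot\|$ is its length.

All parameters are determined by one large even integer $\lambda$:
$$L=2\lceil 2500\,\lambda\ln\lambda\rceil,\qquad u=\lambda^4,\qquad m=\left\lfloor\frac{\lambda}{10^6\ln\lambda}\right\rfloor,\qquad N=u^m .$$
Thus $\ln N=\Theta(\lambda)$ and $e^{-\lambda/800}\le N^{-300}$. Implied constants are absolute, and all inequalities are asserted for sufficiently large $\lambda$. "With high probability" means with probability tending to 1 as $\lambda\to\infty$.

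For $y\in\mathbf R^u$ let $\rho=\rho(y)=\|y\|/\sqrt u$, and define the shell
$$\Omega=\{y:|\rho^2-1|\le 1/(2L)\}.$$
On $\Omega$ we have $\frac12\le\rho^L\le\frac32$. The standard chi-squared bound gives $\gamma(\Omega^c)\le 2e^{-u/(32L^2)}=e^{-\omega(\lambda)}$.

Let $h(y)=(h_\alpha(y))_{|\alpha|\le m}$ be the vector of orthonormal Hermite polynomials on $\mathbf R^u$ of degree at most $m$. The *moment vector* of a function $F$ is $M(F)=\int Fh\,d\gamma$. In one dimension, Mehler's formula says
$$\sum_j z^jh_j(x)^2=(1-z^2)^{-1/2}e^{zx^2/(1+z)}.\tag{1}$$
Taking $z=1/u$ and multiplying over coordinates gives $\|h(y)\|^2=O(N)$ on $\Omega$. Together with Bessel's inequality, this shows that for every set $X\supseteq\Omega^c$,
$$\|M(F)\|\le N\int_{X^c}|F|\,d\gamma+\|F\,1_X\|_2 .\tag{2}$$

We use two more standard facts.

- (A. A. Markov's inequality.) A polynomial $P$ of degree at most $j$ satisfies $\max_{[0,1]}|P'|\le 2j^2\max_{[0,1]}|P|$.
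- (Campbell's formulas.) For a Poisson process $\{\omega_i\}$ of finite intensity $\nu$ and a bounded vector-valued function $F$, the sum $S=\sum_iF(\omega_i)$ satisfies $\mathbf E S=\int F\,d\nu$ and $\mathbf E\|S-\mathbf ES\|^2=\mathbf E\sum_i\|F(\omega_i)\|^2$.

## 3 Building one polytope that imitates a quartic

Let $Z$ be a positive random variable with $\Pr[Z\le r]=\exp(-r^{-L})$, so that $Z^{-L}$ is a standard exponential. Let $\pi(v)=1+v+v^2$, and define
$$q(y)=\mathbf E\left[Z^{-\lambda}\,\pi\big(\lambda(\rho^2Z^2-1)\big)\right].$$
This is a quadratic polynomial in $\rho^2$, and hence a quartic in $y$.

We have $\pi\ge3/4$ and $\mathbf EZ^{-\lambda}=\Gamma(1+\lambda/L)\to1$. Also $Z=e^{G/L}$, where $G$ is a standard Gumbel variable and $\mathbf Ee^{|G|/2}<\infty$. Writing $\rho^2Z^2-1=(\rho^2-1)Z^2+(Z^2-1)$, we obtain
$$\tfrac12\le q(y)\le O\big(1+\lambda^2(\rho^2-1)^2\big).\tag{3}$$
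In particular, $q=O(1)$ on $\Omega$ and $\|q\|_4=O(1)$.

**Theorem 2** *For every $p\in[N^{-22},N^{-20}]$ there is an intersection $K\subseteq\mathbf R^u$ of at most $e^{5L}$ halfspaces such that the function*
$$\eta=1_K\,e^{pq}-1$$
*satisfies $M(\eta)=0$, $|\eta|\le1$, and $\|\eta\|_2^2=O(p)$.*

We first draw a random polytope for which $M(\eta)$ is very small. We then move some of its facets to make $M(\eta)$ exactly zero. The central ingredient is Lemma 4, which we use first and prove in Section 3.3.

### 3.1 How to draw the polytope

Let $a$ be a uniformly random unit vector in $\mathbf R^u$, and put $c_j=\mathbf E[(\sqrt u\,a_1)_+^j]$. Let $\nu_j$ be the measure on pairs $(a,b)$, with $b>0$, given by the product of the law of $a$ and $jb^{j-1}\,db/c_j$. Let $J=[\sqrt\lambda,\sqrt\lambda+1]$.

**Lemma 3** *For $j\in\{\lambda,L\}$ the following hold.*

(a) *$\nu_j\{a\cdot y>rb\}=(\rho/r)^j$ for all $y$ and all $r>0$.*

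(b) *$\nu_j\{b>20\sqrt j,\ a\cdot y>b/2\}\le e^{-j}$ for $y\in\Omega$.*

(c) *$\nu_j\{b<\sqrt j/10\}\le e^{-j}$ and $\nu_j\{b\le20\sqrt j\}\le e^{4j}$.*

(d) *$\lambda b^{\lambda-1}\phi(b)/c_\lambda=\Theta(\sqrt\lambda)$ for $b\in J$.*

The proof is in the appendix.

**Lemma 4** *There is a concave, nonincreasing, piecewise linear function $\theta$ on $[0,\infty)$, with $O(e^\lambda)$ pieces, that is constant on $[0,\frac12]$ and at least $\frac12$ on $[0,\frac43]$, and that has the following property. Put $H(r)=\theta(r)^{-\lambda}$ for $r\le\frac43$ and $H(r)=0$ for $r>\frac43$. Then for all $y\in\Omega$,*
$$\rho^\lambda\left(\frac1\lambda+\mathbf E\,H(\rho Z)\right)=q(y)+O(\lambda e^{-\lambda}).$$

**Estimating the radius.** Draw a Poisson process of pairs $(a',b')$ with intensity $\nu_L$, and let $R^*(y)=\sup (a'\cdot y)/b'$. By Lemma 3(a), for each fixed $y\ne0$ the variable $R^*(y)$ has exactly the distribution of $\rho Z$.

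Let $R(y)$ be the maximum of $0$ and the values $(a'\cdot y)/b'$ with $b'\le20\sqrt L$. The expected number of linear functions in this maximum is at most $e^{4L}+1$. Fix $y\in\Omega$. By Lemma 3(b), with probability at least $1-e^{-L}$ no discarded value exceeds $\frac12$. In that case $H(R(y))=H(R^*(y))$. Since $0\le H\le2^\lambda$,
$$\mathbf E\,H(R(y))=\mathbf E\,H(\rho Z)+O(e^{-\lambda}),\qquad \Pr[R(y)>\tfrac43]\le2(\tfrac34)^L.\tag{4}$$

**The constraints.** Let $\nu$ be the restriction of $\nu_\lambda$ to $\sqrt\lambda/10\le b\le20\sqrt\lambda$. Intersect the cube $[-\sqrt u,\sqrt u]^u$ with two independent families of constraints.

- *Bent constraints.* Draw pairs $(a_i,b_i)$ from a Poisson process of intensity $p\nu$, and give each an independent copy $R_i$ of $R$. Require $a_i\cdot y\le b_i\,\theta(R_i(y))$.
- *Flat constraints.* Draw pairs $(a_i,b_i)$ from a Poisson process of intensity $(p/\lambda)\nu$. Require $a_i\cdot y\le b_i$.

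The function $\theta$ is a minimum of nonincreasing affine functions, and $R_i$ is a maximum of linear functions. So a bent constraint is an intersection of halfspaces, one for each pair of such functions. The expected total number of halfspaces is $O(e^{5\lambda+4L})$.

For a flat constraint, let $C_i$ be the set of points violating it. For a bent constraint, let $C_i$ be the set of points that violate it and have $R_i(y)\le\frac43$. In both cases $C_i\subseteq\{a_i\cdot y>b_i/2\}$, so
$$\gamma(C_i)\le e^{-\lambda/800}.\tag{5}$$
Let $V_0(y)$ be the number of sets $C_i$ containing $y$. Lemma 3(a)–(c), equation (4) and Lemma 4 give, for $y\in\Omega$,
$$\mathbf EV_0(y)=p\rho^\lambda\left(\frac1\lambda+\mathbf EH(R(y))\right)+O(e^{-\lambda})=pq(y)+O(\lambda e^{-\lambda}).\tag{6}$$

### 3.2 How to make the moments exact

Call a flat constraint *adjustable* if $b_i\in J$. The effect of moving its threshold is described by the vector
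$$g(a,b)=\mathbf E_{y\sim\gamma}[\,h(y)\mid a\cdot y=b\,].$$
The next lemma says that these moves can push the moment vector in every direction. It is proved in the appendix.

**Lemma 5** *For a unit vector $a$ and $|b|\le2\sqrt\lambda$, we have $\|g(a,b)\|\le N$ and $\|\partial_b(\phi(b)g(a,b))\|\le N\phi(b)$. For every vector $t$,*
$$\int_J\mathbf E_a\big[(t\cdot g(a,b))^2\big]\,db\ \ge\ \frac{\|t\|^2}{2N^2}.$$

**Proof of Theorem 2.** For each adjustable constraint write $g_i=g(a_i,b_i)$, and put
$$W=\sum_{i\text{ adjustable}}\phi(b_i)\,g_ig_i^T.$$
Given $t$ with $\|t\|\le N^{-7}$, replace each adjustable threshold $b_i$ by $b_i-t\cdot g_i$. No threshold moves by more than $N^{-6}$. Let $K_t$ be the resulting polytope, and let $V_t$ be the resulting count of sets $C_i$.

Let $V^+$ be the count when every flat threshold is lowered to $(1-1/\lambda)b_i$. Then $V_t\le V^+$ for all such $t$. For $y\in\Omega$, the variable $V^+(y)$ is Poisson with mean $O(p)$, by (6) and Lemma 3(a).

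Finally, let $X$ be the set of points that lie outside $\Omega$, or lie outside the cube, or have $R_i(y)>\frac43$ for some $i$.

We claim that each of the following four events holds with high probability.

(i) *There are at most $e^{5\lambda}$ bent and flat constraints and at most $e^{5L}$ halfspaces, and $\gamma(X)\le e^{-100\lambda}$.*

Each bound follows from its expectation. In particular, $\mathbf E\gamma(X)=e^{-\omega(\lambda)}$ by (4), because $L/\lambda\to\infty$.

(ii) $\int_\Omega\big(V^+(V^+-1)+pqV^++p^2q^2\big)\,d\gamma\le Np^2$.

Indeed, the expectation of the left side is $O(p^2)$.

(iii) $\|M(V_0-pq)\|\le N^{-50}$.

Off the shell, $\mathbf EV_0\le e^{4\lambda}$. So (2) and (6) give $\|M(\mathbf EV_0-pq)\|\le N^{-100}$, and also $\mathbf E\sum_i\gamma(C_i)\le1$. By Campbell's formula, (2) and (5),
$$\mathbf E\|M(V_0)-\mathbf EM(V_0)\|^2\le\mathbf E\sum_i\big(2N^2\gamma(C_i)^2+2\gamma(\Omega^c)\big)\le N^{-200}.$$

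(iv) *$\sum_{i\text{ adjustable}}\phi(b_i)\le p$ and $W\succeq pN^{-3}I$.*

By Lemma 3(d), the sum has expectation $\Theta(p/\sqrt\lambda)$. By Lemmas 3(d) and 5, $\mathbf EW\succeq2pN^{-3}I$. Campbell's formula gives $\mathbf E\|W-\mathbf EW\|_F^2\le e^{-\lambda/2}N^4\le N^{-200}$.

Fix an outcome satisfying (i)–(iv), and let $\eta_t=1_{K_t}e^{pq}-1$. On the cube, (3) gives $pq\le\ln2$. Hence $|\eta_t|\le1$ everywhere.

Outside $X$, a point lies in $K_t$ exactly when $V_t=0$. Treating the cases $V_t=0$ and $V_t\ge1$ separately, we find that outside $X$,
$$|\eta_t-(pq-V_t)|\le V^+(V^+-1)+pqV^++p^2q^2 .$$
By (i), the restriction of $\eta_t-(pq-V_t)$ to $X$ has $L^2$ norm at most $e^{-\lambda}$. So (2) and (ii) give
$$\|M(\eta_t)-M(pq-V_t)\|\le N^2p^2+e^{-\lambda}.\tag{7}$$

Next,
$$M(V_t)-M(V_0)=\sum_{i\text{ adjustable}}\int_{b_i-t\cdot g_i}^{b_i}\phi(b)\,g(a_i,b)\,db .$$
By Lemma 5, the $i$th integral is within $N^{-11}\phi(b_i)$ of $\phi(b_i)(t\cdot g_i)g_i$. By (iv), the sum is therefore within $pN^{-11}$ of $Wt$. Combining this with (iii) and (7), we get
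$$\|M(\eta_t)+Wt\|\le2pN^{-11}\qquad\text{whenever }\|t\|\le N^{-7}.$$

It follows from (iv) that the continuous map $t\mapsto t+W^{-1}M(\eta_t)$ sends the ball of radius $N^{-7}$ into the ball of radius $2N^{-8}$. By Brouwer's theorem it has a fixed point $t$, and there $M(\eta_t)=0$. Take $K=K_t$.

In particular, $\eta$ has mean zero. Thus
$$\|\eta\|_2^2\le\|\eta\|_1=2\int_K(e^{pq}-1)\,d\gamma=O(p).\qquad\blacksquare$$

### 3.3 Why a concave threshold function exists

**Proof of Lemma 4.** The identity in the lemma would hold exactly if we could take $H$ to be
$$H_0(r)=r^{-\lambda}\pi\big(\lambda(r^2-1)\big)-\frac1\lambda .$$
We show that $H_0^{-1/\lambda}$ is concave and decreasing near $r=1$, with room to spare. We change it elsewhere, and use the spare room to cancel the effect of the change.

*Concavity.* Write $r=1+s/\lambda$, and let $I$ be the interval of values of $r$ with $|s|\le\frac1{40}$. As $\lambda\to\infty$, the function $\ln H_0$ converges on $I$, together with its first two derivatives in $s$, to
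$$-s+\ln(1+2s+4s^2).$$
The first derivative of this limit lies in $[0.85,1.15]$, and the second is at least 3.

Let $\Delta$ be any $C^2$ function supported in the interior of $I$ such that $\Delta$ and its first two derivatives in $s$ are $o(1)$. On $I$, put $\ell=\ln(H_0+\Delta)$ and $\theta=e^{-\ell/\lambda}$. Then $\theta=1+O(1/\lambda)$ on $I$, and
$$\frac{d\theta}{dr}=-\ell'(s)\,\theta\in[-1.2,-0.8],\qquad \frac{d^2\theta}{dr^2}=\big(\ell'(s)^2-\lambda\ell''(s)\big)\theta<0 .$$
Extend $\theta$ by a constant to the left of $I$ and by its tangent line to the right. It is then concave and nonincreasing. The corresponding $H$ equals $H_0+\Delta$ on $I$, and it does not depend on $\Delta$ outside $I$.

For $1\le r\le\frac43$, we have $\theta(r)\ge1-1.2(r-1)-O(1/\lambda)$. This is at least $\frac12$, and also at least $r^{-3}(1-O(1/\lambda))$. Since $H_0=O(1)$ for $r\ge1$, we get
$$|H(r)-H_0(r)|=O(r^{3\lambda})\qquad(r\ge1).\tag{8}$$

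*Choice of $\Delta$.* From now on, regard all functions as functions of $x=r^{-L}$. The interval $I$ becomes $[x_-,x_+]$, where $x_-\le\lambda^{-100}$ and $x_+\ge\lambda^{100}$. By (8), $|H-H_0|=O(x^{-1/2})$ for $x\le1$. Hence
$$\int_0^{x_-}|H-H_0|\,dx=O(\lambda^{-50}).\tag{9}$$

Let $\chi(x)=(x-\lambda^{-3})^3(1-x)^3$ on $[\lambda^{-3},1]$, and let $\chi=0$ elsewhere. Give the polynomials of degree at most $\lambda$ the norm $\|P\|_\chi^2=\int P^2\chi\,dx$.

By Markov's inequality for polynomials, $|P|$ is at least half of $\max_{[0,1]}|P|$ on some subinterval of $[0,1]$ of length $1/(4\lambda^2)$. On the middle third of that subinterval, $\chi$ is at least a constant times $\lambda^{-6}$. Therefore
$$\max_{[0,1]}|P|=O(\lambda^4)\,\|P\|_\chi.\tag{10}$$

By (9) and (10), the linear functional $P\mapsto-\int_0^{x_-}(H-H_0)P\,dx$ has norm $O(\lambda^{-46})$. So it equals $P\mapsto\int PP_0\chi\,dx$ for some polynomial $P_0$ of degree at most $\lambda$ with $\|P_0\|_\chi=O(\lambda^{-46})$. Set $\Delta=P_0\chi$.

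By (10) and Markov's inequality, $\Delta$ and its first two derivatives in $x$ are $O(\lambda^{-38})$. Passing to derivatives in $s$ costs a factor $O((L/\lambda)^2)$. Thus $\Delta$ is an allowed choice. By construction,
$$\int_0^1(H-H_0)P\,dx=0\qquad\text{for all }P\text{ of degree at most }\lambda.\tag{11}$$

*The error.* The variable $(\rho Z)^{-L}$ is exponential with rate $\kappa=\rho^L\in[\frac12,\frac32]$. So
$$\mathbf EH(\rho Z)-\mathbf EH_0(\rho Z)=\int_0^\infty(H-H_0)\,\kappa e^{-\kappa x}\,dx .$$
We split the range of integration into three parts.

- On $[0,1]$, equation (11) lets us subtract the Taylor polynomial of $e^{-\kappa x}$ of degree $\lambda$. The contribution is $O(\kappa^\lambda/\lambda!)$.
- On $[1,x_+]$, the integrand vanishes.
- On $[x_+,\infty)$, we have $|H-H_0|=O(\lambda^2x)$. The contribution is $O(e^{-x_+/4})$.

The total is $O(e^{-\lambda})$.

Finally, replace $\theta$ on $I$ by its linear interpolant at $\lceil e^\lambda\rceil$ equally spaced values of $r$, including the endpoints. This preserves concavity and monotonicity, and it changes $H$ by $O(\lambda e^{-\lambda})$. ∎

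## 4 Hiding many polytopes in one space

We now work in $\mathbf R^N$. Call a family of $u\times N$ matrices *nearly orthogonal* if each has orthonormal rows, and any two rows from different matrices have inner product at most $N^{-2/5}$ in absolute value.

**Lemma 6** *There are nearly orthogonal matrices $A_1,\dots,A_{N^9}$ and weights $w_j\in[\frac12,\frac32]$ such that $\sum_jw_j\,q(A_jx)$ depends only on $\|x\|$.*

**Proof.** Choose the $A_j$ independently and uniformly among matrices with orthonormal rows. A given pair of rows from different matrices has too large an inner product with probability at most $2\exp(-N^{1/5}/2)$. So the family is nearly orthogonal with high probability.

The polynomial $\bar q(x)=\mathbf E_A\,q(Ax)$ depends only on $\|x\|$. Let $Y_j$ be the random polynomial $q(A_jx)-\bar q(x)$. Its possible values span a space of dimension at most $N^4$. Choose coordinates on this space in which $\mathbf EY_jY_j^T=I$.

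Orthogonal transformations of $\mathbf R^N$ act linearly on this space and preserve the law of $Y_j$, so they act by isometries. They are also transitive on the values of $Y_j$. Hence $\|Y_j\|^2$ is constant, and it is at most $N^4$.

Let $\bar Y$ and $S$ be the averages of the $Y_j$ and of the $Y_jY_j^T$. Then $\mathbf E\|\bar Y\|^2\le N^{-5}$ and $\mathbf E\|S-I\|_F^2\le N^{-1}$. So with high probability $\|\bar Y\|\le N^{-9/4}$ and $S\succeq I/2$. The weights $w_j=1-Y_j^TS^{-1}\bar Y$ then satisfy $|w_j-1|\le2N^{-1/4}$ and $\sum_jw_jY_j=0$. ∎

Fix these matrices and weights. Apply Theorem 2 with $p_j=w_jN^{-21}$ to obtain $K_j$ and $\eta_j$. Define
$$f(x)=\prod_j1_{K_j}(A_jx),\qquad Q(x)=\sum_jp_j\,q(A_jx).$$
Then $f$ is an intersection of at most $N^9e^{5L}$ halfspaces. The function $Q$ is positive and depends only on $\|x\|$. Moreover,
$$f(x)=e^{-Q(x)}\prod_j\big(1+\eta_j(A_jx)\big),\qquad\sum_j\|\eta_j\|_2\le\frac1N.\tag{12}$$

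**Lemma 7** *Let $U_1,\dots,U_t$ be nearly orthogonal, with $t\le2m$. Let $F_1,\dots,F_t$ be bounded functions on $\mathbf R^u$ with $M(F_i)=0$, and put $F(x)=\prod_iF_i(U_ix)$. Then*
$$\|F\|_1\le2\prod_i\|F_i\|_2,\qquad\Big|\int F\,d\gamma\Big|\le2N^{-tm/6}\prod_i\|F_i\|_2 .$$

**Proof.** The vector $(U_1x,\dots,U_tx)$ is Gaussian with covariance $I+D$, where $\|D\|_F^2\le(tu)^2N^{-4/5}\le\frac12N^{-2/3}$. Let $\zeta$ be its density with respect to the standard Gaussian on $\mathbf R^{tu}$. Then $\zeta$ has Hermite components of even degree only. Let $\beta_i$ be the squared norm of the component of degree $2i$.

In one dimension, with variance $1+\delta$, we have $\beta_i=\binom{2i}{i}(\delta/2)^{2i}$. Diagonalizing $D$ therefore gives
$$\sum_i\beta_iz^i=\det(I-zD^2)^{-1/2},$$
which is at most 2 for $z=N^{2/3}$. Hence $\|\zeta\|_2^2\le2$ and $\sum_{2i>tm}\beta_i\le2N^{-tm/3}$.

Under the standard Gaussian, $\prod_iF_i(y_i)$ has norm $\prod_i\|F_i\|_2$ and is orthogonal to every polynomial of degree at most $tm$. Both claims now follow from the Cauchy–Schwarz inequality. ∎

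The next lemma says that a fixed test cannot tell a randomly rotated $f$ from $e^{-Q}$.

**Lemma 8** *Let $O$ be a uniformly random orthogonal transformation of $\mathbf R^N$. For every fixed $\psi:\mathbf R^N\to[-1,1]$,*
$$\mathbf E_O\left|\int\psi(x)\big(f(Ox)-e^{-Q(x)}\big)\,d\gamma\right|\le3N^{-m/6}.$$

**Proof.** For a set $S$ of indices, let $\eta_S(x)=\prod_{j\in S}\eta_j(A_jx)$. Put $G=\sum_{1\le|S|\le m}\eta_S$. Expand the product in (12), and group the sets of size greater than $m$ by their $m+1$ smallest elements. This gives
$$f-e^{-Q}=e^{-Q}G+\sum_{|S|=m+1}\eta_S\cdot e^{-Q}\prod_{j>\max S}\big(1+\eta_j(A_jx)\big).$$
The factor multiplying $\eta_S$ lies in $[0,1]$, because $0\le1+\eta_j\le e^{p_jq}$ and $q>0$. By Lemma 7 and (12), the last sum has $L^1$ norm at most $2N^{-m-1}$.

Write $G_O(x)=G(Ox)$, and let $O'$ be an independent copy of $O$. The combined family $\{A_jO\}\cup\{A_jO'\}$ is nearly orthogonal except with probability $2(N^9u)^2\exp(-N^{1/5}/2)$. When it is, Lemma 7 applies with $t\ge2$ to each term of the $L^2(\gamma)$ inner product $\langle G_O,G_{O'}\rangle$. This gives
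$$|\langle G_O,G_{O'}\rangle|\le2N^{-m/3}\Big(\sum_{S\ne\emptyset}\prod_{j\in S}\|\eta_j\|_2\Big)^2\le N^{-m/3}.$$
In the exceptional case we use $|G|\le N^{10m}$. Altogether, $\mathbf E\langle G_O,G_{O'}\rangle^2\le2N^{-2m/3}$.

Put $\psi'=\psi e^{-Q}$, so that $\|\psi'\|_2\le1$. Then
$$\mathbf E\langle\psi',G_O\rangle^2=\big\langle\psi'\otimes\psi',\,\mathbf E[G_O\otimes G_O]\big\rangle\le\big(\mathbf E\langle G_O,G_{O'}\rangle^2\big)^{1/2}\le2N^{-m/3}.$$
Since $Q(Ox)=Q(x)$, the lemma follows. ∎

## 5 The lower bound

By (3), both $\int Q\,d\gamma$ and $\|Q\|_2$ are $\Theta(N^{-12})$. Let
$$B=\Big\lceil\frac{\ln2}{\int Q\,d\gamma}\Big\rceil=\Theta(N^{12}),\qquad n_1=BN .$$
Given $k$, let $\lambda$ be the largest even integer for which $e^{6L}\le k$. Then $\lambda=\Theta(\ln k/\ln\ln k)$, and $2n_1\le e^\lambda\le k^{1/\ln\ln k}$.

The only property of $\mathcal D$ that we need is the following, which is proved in the appendix.

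**Lemma 9** *For each $\mathcal D$ in Theorem 1, there is an affine map from $\mathbf R^n$ to $\mathbf R^{n_1}$ under which the image of $\mathcal D$ has the form $\mu_1+\mu_2$, where $0\le\mu_1\le2\gamma$ and $\mu_2$ is a nonnegative measure of mass at most $N^{-m}$.*

**Proof of Theorem 1.** Write the image of an example $x$ as $(x_1,\dots,x_B)$, with each $x_i\in\mathbf R^N$. Choose independent uniformly random orthogonal transformations $O_1,\dots,O_B$. Define
$$f^*(x)=\prod_{i=1}^Bf(O_ix_i),\qquad r^*(x)=\prod_{i=1}^Be^{-Q(x_i)}.$$
The target is $f^*$. It is an intersection of at most $BN^9e^{5L}\le k$ halfspaces.

The *reference value* of a query is its expectation when $x\sim\mathcal D$ is labeled positive with probability $r^*(x)$. This value does not depend on the $O_i$. The oracle returns the reference value whenever it is within $1/T$ of the true value, and returns the true value otherwise.

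**Analysis of one query.** For a fixed query $\Psi$, the true and reference values differ by
$$\mathbf E_{\mathcal D}\big[(\Psi(x,1)-\Psi(x,0))\,(f^*(x)-r^*(x))\big].$$
Condition on $(x_1,\dots,x_B)$ and apply Lemma 9. Up to an error of $2N^{-m}$, the difference equals $\int\psi\,(f^*-r^*)\,d\gamma$ for a fixed function $\psi$ on $\mathbf R^{n_1}$ with $|\psi|\le4$.

Now replace the factors $f(O_ix_i)$ by $e^{-Q(x_i)}$ one at a time. In the $i$th step, fix the other transformations and integrate out the other blocks. What remains is a test on $x_i$ that is bounded by 4 and does not depend on $O_i$. By Lemma 8, the expected absolute difference between the true and reference values is at most
$$12BN^{-m/6}+2N^{-m}\le N^{-m/7}.$$

**Confidence analysis.** We have $m\ln N=\Theta(\lambda^2/\ln\lambda)=\Theta((\ln k)^2/(\ln\ln k)^3)$. So for a small enough $c$, we have $N^{m/7}\ge T^3$. The two values of a fixed query then differ by more than $1/T$ with probability at most $T^{-2}$.

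Fix the learner's random choices, and run it with reference values as answers. This determines at most $T$ queries and a hypothesis, none of which depend on the target. Count the error of the hypothesis as one more query. With probability at least $1-2/T$, all of these queries have true values within $1/T$ of their reference values. In that case the actual run coincides with this one.

**Error analysis.** Under the reference labels, every hypothesis has error at least $\frac12-\mathbf E_{\mathcal D}|r^*-\frac12|$. Under $\gamma$ the blocks are independent, so
$$\int\Big(\sum_iQ(x_i)-\ln2\Big)^2d\gamma\le(B+1)\|Q\|_2^2=O(N^{-12}).$$
Also $|e^{-s}-\frac12|\le|s-\ln2|$ for $s\ge0$. By Lemma 9, it follows that $\mathbf E_{\mathcal D}|r^*-\frac12|=O(N^{-6})$.

Thus the true error of the hypothesis is at least $\frac12-O(N^{-6})-1/T\ge\frac12-1/N$. Since $N=k^{\Theta(1/\ln\ln k)}$, this proves the theorem. ∎

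The theorem concerns statistical query algorithms only. We do not know whether the same hardness follows for all algorithms from a standard cryptographic assumption. We also do not know whether the $\log\log k$ factors can be removed.

## Appendix

**Proof of Lemma 3.** Integrating over $b$ gives $\nu_j\{a\cdot y>rb\}=\mathbf E[(a\cdot y/r)_+^j]/c_j$, which is (a).

For even $j$ with $\lambda\le j\le2L$ we have $j^2=o(u)$, so
$$c_j=\frac{(j-1)!!\;u^{j/2}}{2\,u(u+2)\cdots(u+j-2)}=\Big(\frac1{\sqrt2}+o(1)\Big)\Big(\frac je\Big)^{j/2}.$$
Since $\nu_j\{b\le\beta\}=\beta^j/c_j$, part (c) follows.

The measure in (b) is at most
$$\frac{\mathbf E\big[(2a\cdot y)^j\,;\ 2a\cdot y>20\sqrt j\,\big]}{c_j}\le\frac{(2\rho)^{2j}c_{2j}}{(20\sqrt j)^j\,c_j}=O\Big(\Big(\frac{2}{5\sqrt e}\Big)^{j}\Big)\le e^{-j}.$$

For (d), write $b=\sqrt\lambda+z$ with $0\le z\le1$. Then $b^\lambda e^{-b^2/2}=(\lambda/e)^{\lambda/2}e^{-z^2+o(1)}$, and the claim follows from the estimate for $c_\lambda$. ∎

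**Proof of Lemma 5.** The addition formula for Hermite polynomials gives
$$g_\alpha(a,b)=\sqrt{j!/\alpha!}\;a^\alpha\,h_j(b),\qquad j=|\alpha|.$$
Hence $\|g(a,b)\|^2=\sum_{j\le m}h_j(b)^2$. Also $(\phi h_j)'=-\sqrt{j+1}\,\phi h_{j+1}$. Formula (1) with $z=1/u$ shows that $\sum_{j\le m+1}h_j(b)^2\le2uN$ when $|b|\le2\sqrt\lambda$. This gives the two upper bounds.

For the lower bound, write
$$t\cdot g(a,b)=\sum_{j\le m}t_j(a)h_j(b),\qquad t_j(a)=\sum_{|\alpha|=j}t_\alpha\sqrt{j!/\alpha!}\;a^\alpha .$$
Suppose $P$ has degree at most $m$ and $\int_JP^2=1$. Expanding $P$ in Legendre polynomials on $J$ gives $|P(x)|\le(m+1)(4|x|+5\sqrt\lambda)^m$ for all real $x$. So $\|P\|_2^2\le(O(\lambda))^m\le N$. Applying this for each fixed $a$,
$$\int_J(t\cdot g(a,b))^2\,db\ge\frac1N\sum_jt_j(a)^2 .$$

Let $z$ be a standard Gaussian vector in $\mathbf R^u$. The Hermite component of degree $j$ of $t_j(z)$ has squared norm $j!\sum_{|\alpha|=j}t_\alpha^2$. Also $\mathbf E\|z\|^{2j}\le(u+2m)^m\le2N$. By homogeneity,
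$$\mathbf E_a\,t_j(a)^2=\frac{\mathbf E\,t_j(z)^2}{\mathbf E\|z\|^{2j}}\ge\frac1{2N}\sum_{|\alpha|=j}t_\alpha^2 .$$
Summing over $j$ completes the proof. ∎

**Proof of Lemma 9.** For the Gaussian, take the first $n_1$ coordinates.

For the ball, scale its radius to $\sqrt n$ and again take the first $n_1$ coordinates. Put $l=n-n_1\ge n/2$. At a point of squared length $s\le n$, the ratio of the marginal density to the Gaussian density is
$$\frac{\Gamma(n/2+1)}{\Gamma(l/2+1)}\Big(\frac2n\Big)^{n_1/2}\Big(1-\frac sn\Big)^{l/2}e^{s/2}.$$
This is largest at $s=n_1$, where Stirling's formula bounds it by $\sqrt{n/l}\le\sqrt2$.

For a general log-concave density, first apply an affine map to make it isotropic, that is, to give it mean zero and identity covariance. We use Theorem 1 of Eldan and Klartag [9]. It gives absolute constants $c',C'>0$ with the following property. For every isotropic log-concave density on $\mathbf R^n$ and every $n_1\le n^{c'}$, there is an $n_1$-dimensional subspace on which the marginal density is within a factor $1\pm C'n^{-c'}$ of the Gaussian density, at all points of length at most $n^{c'}$.

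This applies because $n\ge k$ and $n_1=k^{o(1)}$. Let $\mu_1$ be the part of the marginal inside the ball of radius $n^{c'}$, and let $\mu_2$ be the rest.

Each coordinate $\xi$ of the marginal is log-concave with mean zero and variance one, so $\Pr[|\xi|>s]\le e^{1-s}$ [17]. Thus $\mu_2$ has mass at most
$$n_1\exp\big(1-n^{c'}/\sqrt{n_1}\big)\le\exp(-k^{c'/2})\le N^{-m}.\qquad\blacksquare$$
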